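# Averaging is Necessary: A Characterization of Pooling Rules for Online Group-wise Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the parameters of overlapping groups should be combined in online conformal prediction. GCACI adds the parameters of the groups containing the current input, and the Normalized-GCACI of Lyu & Cheung (2026) averages them. We classify all alternatives that are multiples of a symmetric, monotone, affine-equivariant statistic. Group-wise coverage holds if and only if the statistic is an $L^p$-quantile with $1<p<\infty$, or the maximum, which over-covers. Under every other rule, a group occupying a positive fraction of the stream can be covered only finitely many times. Outside three explicit boundary families, arbitrarily low coverage occurs already on i.i.d. data with uniform scores. This happens, for example, for every strict mixture of the mean and the maximum, although each is valid on its own. We then prove that the mean is the only such statistic whose thresholds are accurate on all streams that the rule can fit exactly. Without equivariance, this requirement still forces a smooth rule to be a Kolmogorov–Nagumo mean.

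## 1. Introduction

A prediction is easier to act on when it comes with a statement of its uncertainty. Conformal prediction supplies this statement as a set of labels $\mathcal C(x)$, designed so that

$$\mathbb P(y\in\mathcal C(x))\ge 1-\delta \tag{1}$$

for a chosen miscoverage level $\delta$. In practice two further properties are wanted. The sets should be no larger than necessary, and (1) should hold within each of several overlapping groups of inputs.

A simple online recipe keeps one parameter per group. When an input arrives, the parameters of its groups are *pooled* into one threshold. These parameters are then all raised if the label was missed, and all lowered if it was covered. Ramalingam et al. (2025) pool by summing. Lyu & Cheung (2026) pool by averaging, report smaller sets in regression and document retrieval, and use ablations to argue that this change is necessary.

Their work makes the pooling rule a design choice, and many other choices look reasonable. A median would limit the influence of a poorly estimated group. A mean tilted slightly towards the maximum would seem to protect the hardest group. In this paper we determine which rules work.

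### 1.1. Main Contributions

**A Classification for Coverage.** Theorem 3.1 decides group-wise coverage for every equivariant pooling rule, at every learning rate and miscoverage level. We assume no relation between the rules used for different numbers of active groups. Coverage forces them to share a single power law, unless they are all the maximum. Most other rules fail even on i.i.d. data for which a constant threshold is perfect.

**Uniqueness of the Mean.** Theorem 4.1 shows that only the mean produces tight thresholds. Theorem 4.2 drops equivariance and shows that a smooth tight rule is still an average, taken after a change of variable.

The table summarizes the equivariant case. The first applicable row holds, and no row depends on the normalization factor.

| Statistic | Group-wise coverage | Tight |
|---|---|---|
| Mean | exact | yes |
| Other $L^p$-quantiles, such as expectiles | exact | no |
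| Maximum | valid, but can over-cover | no |
| Minimum, quantiles, weighted midranges | fails on an adversarial stream | no |
| Everything else | fails on an i.i.d. stream | no |

Concluding remarks are in Appendix A.

### 1.2. Related Works

The update we study is the Adaptive Conformal Inference (ACI) of Gibbs & Candès (2021). Its extensions to overlapping groups pool linearly (Ramalingam et al., 2025; Angelopoulos et al., 2025; Lyu & Cheung, 2026). So does the parameter-free method of Bharti et al. (2026), which uses a different update. Bastani et al. (2022) take an approach based on calibration. In the batch setting, Jung et al. (2023) add group parameters, and Barber et al. (2021) take a maximum over groups. These works analyze particular rules. To our knowledge, no necessary condition on the rule was known.

Our positive results are standard potential arguments, as in Grove et al. (2001) and Hart & Mas-Colell (2001). The latter also show by example that strategies without a potential can fail. Our contribution is the converses. Closest in spirit, Boudou et al. (2026) show that only positively affine aggregation of *gradients* always preserves monotonicity of the update operator. We aggregate parameters and characterize the coverage guarantee itself, which many nonlinear rules satisfy.

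The $L^p$-quantiles are due to Chen (1996), and they are the positively homogeneous generalized quantiles (Bellini et al., 2014). Kolmogorov (1930) and Nagumo (1930) characterized their means by associativity. Those results assume a defining loss or an associativity axiom, whereas we derive the additive structure from the algorithm's behavior. Our expanding schemes are related to the trades of Taylor & Zwicker (1992). Their construction follows the local-to-global idea of Einsiedler et al. (2003) and ends with a theorem of Pólya (1928).

**Notation.** We write $[m]=\{1,\dots,m\}$ and $z_\pm=\max\{\pm z,0\}$. For $g\subseteq[m]$, $\mathbf 1_g$ is its indicator vector and $\theta[g]$ is the list $(\theta(i))_{i\in g}$. A scalar added to a list is added to every entry.

## 2. Model

Fix $\delta\in(0,1)$ and an overlap bound $K\in\{3,4,\dots,\infty\}$. An instance has finitely many groups $G(1),\dots,G(m)\subseteq\mathcal X$. Round $t$ proceeds as follows.

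1. The adversary chooses a context $X_t$ and the non-conformity score $S_t\in[0,1]$ of its label.
2. The learner observes the *pattern* $g_t=\{i:X_t\in G(i)\}$, where $1\le |g_t|\le K$.
3. The learner chooses $q_t\in\mathbb R$ and outputs the labels with score at most $q_t$.
4. The score is revealed. The round is *covered* if $q_t\ge S_t$.

Lyu & Cheung (2026) make patterns nonempty by including the group $\mathcal X$. We assume only nonemptiness. A *stream* is an infinite sequence $(g_t,S_t)$ on finitely many groups. Since the groups are arbitrary, any sequence of patterns can occur. With $\mathcal T(i)=\{t\le T:i\in g_t\}$, let

$$\mathrm{Err}_T(i)=\sum_{t\in\mathcal T(i)}\big(\mathbf 1\{q_t\ge S_t\}-(1-\delta)\big).$$

Group $i$ is *frequent* if $\liminf_T|\mathcal T(i)|/T>0$. An algorithm is *valid* if $\liminf_T \mathrm{Err}_T(i)/T\ge0$ for every stream and group. It is *exact* if always $\mathrm{Err}_T(i)=o(T)$.

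**Pooling rules.** A *pooling rule* is a family $F=(F_k)_{k\le K}$ of continuous, symmetric, coordinatewise nondecreasing maps $F_k:\mathbb R^k\to\mathbb R$ with $F_k(u,\dots,u)=c_ku$ for constants $c_k>0$. Its *statistic* is $M_k=F_k/c_k$. We usually omit $k$. The rule is *equivariant* if

$$M(sx+u)=sM(x)+u\qquad(s>0,\ u\in\mathbb R).$$

Then $M$ is 1-Lipschitz in the supremum norm. The following statistics will appear, each with the same parameters for all $k$.

- The *$L^p$-quantile* with $1<p<\infty$ and $\lambda>0$ is the unique root $u$ of $\sum_i\psi(x_i-u)=0$, where $\psi(z)=z_+^{p-1}-\lambda z_-^{p-1}$. The mean has $p=2$ and $\lambda=1$.
- A *quantile rule* satisfies $\#\{i:x_i<M(x)\}\le\tau k\le\#\{i:x_i\le M(x)\}$ for a fixed $\tau\in(0,1)$.
- A *weighted midrange* is $w\max x+(1-w)\min x$ with $w\in(0,1)$.

We call the minimum, the quantile rules and the weighted midranges the *boundary rules*.

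## 3. Algorithm: Pooled-GCACI

Algorithm 1 runs the group-wise ACI update with an arbitrary pooling rule. When $M$ is the mean, $c_k=k$ gives GCACI and $c_k=1$ gives Normalized-GCACI.

> **Algorithm 1** Pooled-GCACI
>
> **Input:** level $\delta$, learning rate $\eta>0$, pooling rule $F$.
>
> **Initialize:** $\theta_1=0\in\mathbb R^m$.
>
> **For** $t=1,2,\dots$: observe $g_t$, set $q_t=F(\theta_t[g_t])$, observe $S_t$, and update
> $$\theta_{t+1}=\theta_t-\eta\big(\mathbf 1\{q_t\ge S_t\}-(1-\delta)\big)\mathbf 1_{g_t}.$$

The active parameters move *up* by $a=\eta(1-\delta)$ after a miss, and *down* by $b=\eta\delta$ after a covered round. For every rule,

$$\theta_{T+1}(i)=-\eta\,\mathrm{Err}_T(i). \tag{2}$$

**Theorem 3.1.** *Let $F$ be an equivariant pooling rule with statistic $M$, and let $\eta>0$.*

*(a) If $M$ is an $L^p$-quantile, then $|\mathrm{Err}_T(i)|=O(T^{\max\{1/2,1/p\}})$, uniformly over streams on $m$ groups.*

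*(b) If $M$ is the maximum, then $\mathrm{Err}_T(i)$ is bounded below, uniformly over streams on $m$ groups. On some stream, a frequent group is always covered.*

*(c) In every other case, there is a stream on which a frequent group is covered only finitely many times. If moreover $M$ is not a boundary rule, then for every $\varepsilon>0$ there is an i.i.d. stream with the following property. The scores are uniform on $[0,1]$ and independent of the patterns, and with probability at least $1-\varepsilon$ some frequent group $i$ satisfies*

$$\limsup_{T\to\infty}\frac1{|\mathcal T(i)|}\sum_{t\in\mathcal T(i)}\mathbf 1\{q_t\ge S_t\}\le\varepsilon .$$

Appendix B contains the proof. On the i.i.d. streams in (c), the constant threshold $1-\delta$ has perfect conditional coverage, so the failure is caused by the pooling rule alone.

As an example, let $M=(1-w)\,\mathrm{mean}+w\max$ with $0<w<1$. Write $o(j,n)=M/(1-M)$ for its odds on a list of $j$ ones and $n$ zeros. An $L^p$-quantile has odds $(j/(\lambda n))^{1/(p-1)}$, so it satisfies $o(1,2)\,o(2,1)=o(1,1)^2$. The mixture has odds $(j/n+w)/(1-w)$ and violates this identity. It is neither the maximum nor a boundary rule, because $0<M(0,0,1)<M(0,1,1)<1$. Thus an arbitrarily small tilt of Normalized-GCACI towards its most cautious group can destroy coverage on i.i.d. data.

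The key to (c) is a configuration of parameters that inflates itself. Call a list *mixed* if its entries are nonzero and both signs occur. Let $\mathcal U$ be the set of mixed lists with $M<0$, and $\mathcal D$ the set of those with $M>0$. A large multiple of a list in $\mathcal U$ moves up whatever the score, and a large multiple of a list in $\mathcal D$ moves down. An entry is *outward* if it is a positive entry of a list in $\mathcal U$ or a negative entry of a list in $\mathcal D$. Otherwise it is *inward*.

A *scheme* is a nonempty finite collection of lists from $\mathcal U\cup\mathcal D$ with positive weights. Its *flux* $f(u)$ is the weighted number of outward occurrences of the value $u$, minus the weighted number of inward ones. The scheme is *expanding* if $f(u)>0$ for every value that occurs.

**Lemma 3.2.** *If $M$ is not an $L^p$-quantile, the maximum or a boundary rule, then it has an expanding scheme.*

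For illustration, take $M=(\mathrm{mean}+\max)/2$ and $K\ge6$. The lists $(3,-10)$ and $(1,1,1,1,-10)$ lie in $\mathcal U$, and $(3,1,1,1,-10,-10)$ lies in $\mathcal D$. With weights $11,8,10$, the fluxes at $3,1,-10$ are $1,2,1$.

The general construction, given in Appendix B, finds a violation of each power law separately. It then combines rescaled copies of these violations into one scheme.

## 4. Discussions: The Necessity of Averaging

Coverage leaves a two-parameter family of exact rules. We now ask which rules also produce sets of the right size, in the most favorable situation. A stream is *realized by* $\theta^*\in\mathbb R^m$ if $S_t=F(\theta^*[g_t])$ for all $t$. On such a stream, the rule can express the smallest covering threshold in every round. We call $F$ *tight* if, for every $m$ and $\theta^*$,

$$\lim_{\eta\to0}\ \sup_{\text{streams realized by }\theta^*}\ \limsup_{T\to\infty}\frac1T\sum_{t\le T}|q_t-S_t|=0,$$

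where an empty supremum is zero.

**Theorem 4.1.** *An equivariant pooling rule is tight if and only if its statistic is the mean. For any other statistic there are $m$, $\theta^*$ and $\gamma>0$ such that, for every small enough $\eta$, some stream realized by $\theta^*$ has $\liminf_T\frac1T\sum_{t\le T}|q_t-S_t|\ge\gamma$.*

Hence Normalized-GCACI is the only tight equivariant rule that pools equal parameters to their common value. Equivariance is not the source of the additive structure, as the next result shows.

**Theorem 4.2.** *Let $F$ be a pooling rule with all $c_k=1$. Suppose each $F_k$ is $C^1$ with positive partial derivatives on $(0,1)^k$. If $F$ is tight, there is a single strictly increasing function $\phi$ such that*

$$F_k(x)=\phi^{-1}\Big(\frac1k\sum_{i}\phi(x_i)\Big)\qquad\text{for all }k\le K,\ x\in(0,1)^k. \tag{3}$$

*Conversely, let $\phi\in C^1(\mathbb R)$ have derivative bounded between positive constants. Then the rule defined by (3) on $\mathbb R^k$ is tight, also after multiplication by any factors $c_k>0$.*

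Both theorems are proved in Appendix C. Except for the minimum and maximum, the counterexamples hold the algorithm at a wrong parameter vector. There every group has bounded coverage error, while every threshold is wrong by a constant.

## A. Concluding Remarks

We have characterized the equivariant pooling rules that preserve group-wise coverage, and shown that only the mean is tight. Both properties depend on the statistic and are unaffected by the normalization factor.

The results concern the ACI update with a constant learning rate. They neither use nor improve the horizon-free bound of Lyu & Cheung (2026), and our general counterexamples come with no bound on the number of groups. It would be useful to know how many groups are needed to break a rule close to the mean. It would also be useful to know whether a similar classification holds for parameter-free updates.

## B. Proof for Theorem 3.1

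A *sign move* presents a pattern $g$ with score $1$ if $M(\theta[g])\le0$, and with score $0$ otherwise. The pattern moves up in the first case and down in the second. Since the algorithm is deterministic, any strategy of such moves defines a fixed stream.

If $M$ is not the maximum, there are $k\le K$ and $\Lambda>0$ with

$$M_k(1,-\Lambda,\dots,-\Lambda)<0. \tag{4}$$

Indeed, take $x$ with $M(x)<\max x$, translate and scale it so that $M(x)<0$ and $\max x=1$, and lower all other entries. Likewise, if $M$ is not the minimum, some list $(-1,\Lambda,\dots,\Lambda)$ has $M>0$.

The theorem follows from Lemma 3.2 and the lemmas below.

**Lemma B.1.** *The bounds on $\mathrm{Err}_T(i)$ in parts (a) and (b) hold.*

**Lemma B.2.** *For the maximum, some stream has a frequent group that is always covered. For a boundary rule other than the maximum, some stream has a frequent group that is never covered.*

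**Lemma B.3.** *Let $M$ be neither the minimum nor the maximum, and let $z\in\mathbb R^n$. Using finitely many extra groups, a finite sequence of sign moves leads from $\theta=0$ to a state with $|\theta(i)-z(i)|\le\eta$ for all $i\in[n]$.*

**Lemma B.4.** *If $M$ is neither the minimum nor the maximum and has an expanding scheme, then both conclusions of part (c) hold.*

### B.1. Proof for Lemma B.1

For an $L^p$-quantile, let $V(\theta)=\sum_i\int_0^{\theta(i)}\psi$. Then $V(\theta)\ge\min\{1,\lambda\}\|\theta\|_\infty^p/p$.

Consider a round with pattern $g$ and step $s\in\{a,-b\}$. If $s=-b$, then $M(\theta[g])\ge0$, and we set $h=0$. If $s=a$, then $M(\theta[g])<1/c_{|g|}$, and we set $h=1/c_{|g|}$. In both cases $s\sum_{i\in g}\psi(\theta(i)-h)\le0$. By convexity,

$$V(\theta+s\mathbf 1_g)-V(\theta)\le s\sum_{i\in g}\big[\psi(\theta(i)+s)-\psi(\theta(i)-h)\big]\le C(1+\|\theta\|_\infty)^{(p-2)_+},$$

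where $C$ depends only on $F,m,\eta$. Hence $R=\max_{t\le T+1}\|\theta_t\|_\infty$ satisfies $R^p\le C'T(1+R)^{(p-2)_+}$. Part (a) follows from (2).

For the maximum, $\theta(i)$ moves up only when $c_{|g|}\theta(i)\le q_t<1$. So $\theta(i)\le a+\max_{k\le\min\{m,K\}}1/c_k$ at all times, and (2) applies. ∎

### B.2. Proof for Lemma B.2

**Minimum, maximum and quantile rules.** Each satisfies $M(0,0,1)=0$ or $M(-1,0,0)=0$. For a quantile rule, the first holds if $\tau\le1/2$ and the second if $\tau\ge1/2$.

Take two twin groups that are always active together, with common value $h$, and play sign moves on them. Then $h$ stays in $(-b,a]$, so up and down rounds both have positive frequency.

If $M(0,0,1)=0$, then $M(h,h,z)\le h$ for all $z$. Attach a third group whenever $h\le0$. The twins move as before, and the third group is never covered.

If $M(-1,0,0)=0$, then $M(h,h,z)\ge h$ for all $z$. A third group attached whenever $h>0$ is always covered, which settles the maximum. If $M$ is not the maximum, take $k,\Lambda$ from (4) and an integer $H\ge(\Lambda+1)a/b$. Let $k-1$ groups take turns as the third group. After every $H$ turns of each, insert a sign move on these $k-1$ groups together with one further group, the *victim*.

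By induction, before the $j$-th inserted round the victim has value $(j-1)a\le ja$. The other members have value $(j-1)a-jHb\le-j\Lambda a$. By (4), the round is a miss.

**Weighted midranges.** Use groups $0,1,2$ and a victim. The *leader* is whichever of $1,2$ has the larger value, with ties broken arbitrarily. Put

$$D=\max\{\theta(1),\theta(2)\}-\theta(0),\qquad \ell=\theta(0)+wD.$$

Play the following sign moves.

- If $\ell>0$, present $\{0,\text{leader}\}$.
- If $\ell\le0$, present $\{0,1,2\}$, except that every $H$-th such round presents $\{0,\text{leader},\text{victim}\}$.

Every pattern contains group $0$ and the leader, so $D$ is nondecreasing and nonnegative. A round with $\ell>0$ has $M=\ell$ and moves down. It lowers $\ell$ by an amount in $[(1-w)b,b]$. A round with $\ell\le0$ has $M\le\ell$, provided its third member is not above the leader. It then moves up and raises $\ell$ by $a$. Thus $\ell\in(-b,a]$, runs of down rounds have bounded length, and the victim is frequent.

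It remains to check, by induction, that the victim is not above the leader in its $j$-th round. Suppose $n$ down rounds precede that round. Then $0\ge\ell\ge a(jH-1)-bn$. The quantity $\theta(1)+\theta(2)-2\theta(0)\le 2D$ gains $b$ in each down round, loses $a$ in each victim round, and is otherwise constant. Therefore

$$2D\ge bn-a(j-1)\ge aj(H-1).$$

The leader has value $\ell+(1-w)D>-b+(1-w)aj(H-1)/2$. For a large constant $H$ this is at least $aj$, while the victim has value $a(j-1)$. ∎

### B.3. Proof for Lemma 3.2

For a mixed list $x$ and $r\in\mathbb R$, define

$$A_r(x)=\sum_{x_i>0}x_i^r,\qquad B_r(x)=\sum_{x_i<0}|x_i|^r,\qquad \rho_r=A_r/B_r.$$

Let $\overline A,\underline A$ be the largest and smallest positive entries. Let $\overline B,\underline B$ be the largest and smallest moduli of negative entries. Put $\rho_\infty=\overline A/\overline B$ and $\rho_{-\infty}=\underline B/\underline A$. Both $\mathcal U$ and $\mathcal D$ are nonempty, by (4) and its mirror image.

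**Step 1: for every $r\in[-\infty,\infty]$ there are $x\in\mathcal U$ and $y\in\mathcal D$ with $\rho_r(x)>\rho_r(y)$.**

For $r<0$, multiply the negative entries of any $x\in\mathcal U$ by a large number. The list stays in $\mathcal U$, and $\rho_r(x)\to\infty$.

Suppose the claim fails for some $r\ge0$. Then there is $\lambda\in(0,\infty)$ with $\rho_r\le\lambda$ on $\mathcal U$ and $\rho_r\ge\lambda$ on $\mathcal D$. Let $x$ be any nonconstant list, and let $u\in(\min x,\max x)$ not be an entry. Equivariance gives

$$u>M(x)\ \Rightarrow\ \rho_r(x-u)\le\lambda,\qquad u<M(x)\ \Rightarrow\ \rho_r(x-u)\ge\lambda. \tag{5}$$

If $0<r\le\infty$, the map $u\mapsto\rho_r(x-u)$ extends continuously to $(\min x,\max x)$ and decreases strictly from $\infty$ to $0$. By (5), $M(x)$ is the point where it equals $\lambda$. So $M$ is an $L^{r+1}$-quantile when $r<\infty$, and a weighted midrange with $w=1/(1+\lambda)$ when $r=\infty$.

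If $r=0$, put $\tau=1/(1+\lambda)$. By (5), at least $\tau k$ entries lie below $u$ when $u>M(x)$, and at most $\tau k$ when $u<M(x)$. These statements are trivial for $u\notin[\min x,\max x]$. Letting $u\to M(x)$ shows that $M$ is a quantile rule.

Each case contradicts the hypothesis.

**Step 2: local schemes.** The *transform* of a scheme with flux $f$ is

$$\Phi(r)=\Big(\sum_{u>0}f(u)u^r,\ \sum_{u<0}f(u)|u|^r\Big).$$

Inequalities for $\Phi$ are componentwise. Taking the union of schemes adds their transforms. Multiplying all entries by $s>0$, which we call *dilation*, gives a scheme with transform $s^r\Phi(r)$.

A scheme is *top-good* if, on each side of zero, some outward entry has strictly larger modulus than every inward entry. It is *bottom-good* if the same holds with "smaller". The first property gives $\Phi(r)>0$ for all large $r$, and the second for all sufficiently negative $r$.

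Take $x,y$ from Step 1.

- For finite $r$, give $x$ weight $1$ and $y$ a weight in $\big(B_r(x)/B_r(y),\,A_r(x)/A_r(y)\big)$. Then $\Phi(r)>0$.
- For $r=\infty$, choose $s\in\big(\overline B(x)/\overline B(y),\,\overline A(x)/\overline A(y)\big)$. Then $\{x,sy\}$ with unit weights is top-good. Call its transform $\Phi_{\rm top}$.
- For $r=-\infty$, choose $s\in\big(\underline A(x)/\underline A(y),\,\underline B(x)/\underline B(y)\big)$. Then $\{x,sy\}$ with unit weights is bottom-good. Call its transform $\Phi_{\rm bot}$.

Step 1 says exactly that these intervals are nonempty. Fix $r_0>0$ with $\Phi_{\rm top}>0$ on $[r_0,\infty)$ and $\Phi_{\rm bot}>0$ on $(-\infty,-r_0]$.

**Step 3: one scheme for all $r$.** Let $J=[-r_0-2,r_0+2]$. By compactness and a partition of unity, there are finitely many transforms $\Phi_j$ and continuous functions $\chi_j\ge0$ with $\sum_j\chi_j\Phi_j>0$ on $J$.

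View $\chi_j$ as a function of $e^r/(1+e^r)$, and extend it to a continuous nonnegative function on $[0,1]$. Its Bernstein polynomials

$$(1+e^r)^{-n}\sum_{l=0}^n\binom nl\chi_j(l/n)\,e^{lr}$$

converge to it uniformly. So for a large $n$,

$$\Phi_{\rm mid}(r)=\sum_j\sum_{l=0}^n\binom nl\chi_j(l/n)\,e^{lr}\,\Phi_j(r)$$

is positive on $J$. It is the transform of a scheme, because it is a nonnegative combination of dilations.

Now consider the scheme with transform

$$\Phi(r)=\Phi_{\rm mid}(r)+e^{N(r-r_0-1)}\Phi_{\rm top}(r)+e^{-N(r+r_0+1)}\Phi_{\rm bot}(r).$$

Its last two parts are dilated by $e^{N}$ and $e^{-N}$, so it is top-good and bottom-good for large $N$. We claim that also $\Phi>0$ on $\mathbb R$ for large $N$. By symmetry it suffices to treat $r\ge0$, where the third term tends to zero uniformly.

- On $[0,r_0]$, the second term also tends to zero uniformly, and $\Phi_{\rm mid}>0$.
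- On $[r_0,r_0+2]$, the second term is positive, and $\Phi_{\rm mid}>0$.
- On $[r_0+2,\infty)$, we have $r-r_0-1\ge r/(r_0+2)$. For a constant $C$ independent of $N$, the second term is at least $C^{-1}e^{Nr/(r_0+2)-Cr}$, and the others have modulus at most $Ce^{Cr}$.

**Step 4: from a positive transform to a positive flux.** The properties just obtained survive small perturbations of the entries. Membership in $\mathcal U$ or $\mathcal D$, top-goodness and bottom-goodness are strict inequalities. The last two give $\Phi>0$ outside a fixed compact interval, uniformly over small perturbations. On that interval, continuity applies. We may therefore assume that all moduli are integer powers of one number $\zeta>1$.

Each component of $\Phi$ is then a Laurent polynomial $P$ in $z=\zeta^r$, positive on $(0,\infty)$. Its coefficients are the fluxes on one side of zero. By top- and bottom-goodness, its extreme exponents $l_0\le l_1$ are those of the extreme entries on that side, and its extreme coefficients are positive.

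Pólya's theorem states that if a real polynomial $Q$ is positive on $[0,\infty)$, then for all large $n$ the coefficients of $(1+z)^nQ(z)$ in degrees $0,\dots,n+\deg Q$ are positive. Apply it to $z^{-l_0}P$ for both components, with a common $n$.

Take the union of the dilations of our scheme by $\zeta^l$, with weights multiplied by $\binom nl$, for $0\le l\le n$. Its transform is $(1+z)^n\Phi$. On each side its entries have exponents in $[l_0,l_1+n]$, where all fluxes are positive. This scheme is expanding. ∎

### B.4. Proof for Lemma B.3

Let $W$ be the set of values that some group can reach from $\theta=0$ by finitely many sign moves on finitely many groups. Any finite list of values in $W$ can be reached simultaneously, by using disjoint sets of groups.

The set $W$ is unbounded. Otherwise take one group above $\sup W-a$ and another below $\inf W+b$. A sign move on this pair gives a contradiction in either direction.

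Suppose $W$ is unbounded below, and let $u\in W$ with $u\ge0$. Combine a group at $u$ with $k-1$ groups below $-\Lambda(u+1)$. By (4) the pattern moves up, so $u+a\in W$. Hence $W$ is unbounded above. The reverse implication follows from the mirror image of (4).

Thus $W$ is unbounded in both directions. Parameters start at zero and take steps of size at most $\eta$, so every real number is within $\eta$ of $W$. ∎

### B.5. Proof for Lemma B.4

**The group system.** Let $N$ be large. For each value $u$ in the scheme, create $n_u=\lceil Nf(u)/|u|\rceil$ groups of *type* $u$. For each list $x$ of the scheme, with weight $\alpha$, consider all patterns whose types form $x$. Assign them the step $s_g=a$ if $x\in\mathcal U$, and $s_g=-b$ if $x\in\mathcal D$. Spread a total weight $\alpha/|s_g|$ uniformly over them.

The scheme contains a list $x^0\in\mathcal U$, since positive values have positive flux. Let $u_0$ be a positive entry of $x^0$, and add a victim group of type $u_0$. Spread a total weight $u_0/(aN)$ uniformly over the patterns with type list $x^0$ that contain the victim, and assign them the step $a$.

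Let $\pi(g)$ be the resulting weights, and put $v=\sum_g\pi(g)s_g\mathbf 1_g$. The victim's coordinate of $v$ is $u_0/N$. Any other group of type $u$ has coordinate

$$\operatorname{sign}(u)f(u)/n_u+O(N^{-2})=u/N+O(N^{-2}).$$

By continuity and homogeneity, for large $N$ we have $s_gM(v[g])<0$ for every $g$ in the support of $\pi$. Fix such an $N$, normalize $\pi$ to a probability distribution, and rescale $v$ accordingly. Let $\gamma>0$ and $c>0$ be the minima of $|M(v[g])|$ and $c_{|g|}$ over the support. Let $\pi_0>0$ be the probability that the victim is active.

**The stream.** Choose $\epsilon\in(0,1/2]$ with $\eta\epsilon<\gamma/2$ and $2\epsilon\le\varepsilon\pi_0$. With probability $1-\epsilon$, a round is *main* and its pattern is drawn from $\pi$. Otherwise its pattern is drawn uniformly from a finite set of start-up patterns, chosen below. Scores are uniform and independent.

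For the first $n$ rounds after any fixed time, define

$$Z_n=\Big\|\sum_{\text{main rounds}}s_g\mathbf 1_g-(1-\epsilon)nv\Big\|_\infty+\eta\cdot\#\{\text{other rounds}\}.$$

The law of this process does not depend on the start-up patterns. By the strong law of large numbers, $Z_n/n\to\eta\epsilon<\gamma/2$. So there is $B$ for which the event $E=\{Z_n\le B+\gamma n/2\text{ for all }n\ge0\}$ has probability at least $1/2$.

Choose $R$ with $\gamma R\ge B+\eta+1/c$. Apply Lemma B.3 with $z=Rv$, and take the patterns of its sequence as the start-up patterns. Under uniform scores, a round with $q_t\le0$ moves up almost surely, and one with $q_t>0$ moves down with positive probability. So with positive probability the stream begins by reproducing this sequence of moves, and $E$ holds afterwards.

**The escape.** On this event, we claim that every later main round takes its assigned step. Suppose this holds for the first $n$ rounds after start-up. On the groups that have a type,

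$$\big\|\theta-(R+(1-\epsilon)n)v\big\|_\infty\le\eta+Z_n.$$

Since $M$ is homogeneous and 1-Lipschitz, every $g$ in the support of $\pi$ satisfies

$$-\operatorname{sign}(s_g)\,M(\theta[g])\ge\gamma(R+n/2)-\eta-B-\gamma n/2\ge1/c.$$

Its threshold is therefore at most $-1$ if $s_g=a$, and at least $1$ if $s_g=-b$. This forces the assigned step and proves the claim.

The victim is thus missed in all of its later main rounds. Almost surely on this event it is frequent, and its coverage has limit superior at most $\epsilon/((1-\epsilon)\pi_0)\le\varepsilon$.

To raise the probability to $1-\varepsilon$, take many disjoint copies of the system and choose one uniformly in each round. The copies see independent i.i.d. streams, and each fails with the same positive probability.

Finally, repeat the argument with $\epsilon=0$, playing the start-up sequence deterministically. Any realization in $E$ on which the victim is frequent gives the first conclusion of (c). ∎

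## C. Proof for Theorems 4.1 and 4.2

A *state* is a pair $(u,d)$ consisting of a *target* $u\in\mathbb R$ and a *deviation* $d\ne0$. A *push* is a list of states $(u_1,d_1),\dots,(u_k,d_k)$, with $2\le k\le K$, such that:

- $F_k$ is differentiable at $(u_1,\dots,u_k)$;
- $d_2,\dots,d_k$ have the sign opposite to $d_1$;
- $\sum_l d_l\,\partial_lF_k(u_1,\dots,u_k)$ has the sign of $d_1$.

The first state is the *leader* and the others are its *followers*. Draw an arrow from the leader to each follower. By giving the remaining followers tiny deviations, we see that at any point $x$ of differentiability, for $i\ne j$ and $\kappa>0$,

$$\kappa\,\partial_jF(x)<\partial_iF(x)\quad\Longrightarrow\quad(x_i,d)\to(x_j,-\kappa d)\ \text{ for all }d\neq0. \tag{6}$$

In the same way, a point where $F_3$ is differentiable with a positive partial derivative yields a push with three states.

The theorems rest on two lemmas.

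**Lemma C.1.** *The converse statement in Theorem 4.2 holds. In particular, every rule whose statistic is the mean is tight.*

**Lemma C.2.** *Suppose that in some push with three states, each follower has a directed path back to the leader. Suppose all targets in the pushes involved lie in $(0,1/\bar c)$, where $\bar c$ is the largest of $c_1$ and the factors $c_k$ of those pushes. Then there are $m,\theta^*$ and $\gamma>0$ such that, for every small $\eta$, some stream realized by $\theta^*$ has $|q_t-S_t|\ge\gamma$ for all large $t$.*

### C.1. Proof for Lemma C.1

Let $0<\mu\le\phi'\le\mu'$, and define

$$V(\theta)=\sum_i\int_{\theta^*(i)}^{\theta(i)}\big(\phi(z)-\phi(\theta^*(i))\big)dz\ge0,\qquad \Delta_t=\sum_{i\in g_t}\big(\phi(\theta_t(i))-\phi(\theta^*(i))\big).$$

On a realized stream, $\Delta_t$ has the sign of $q_t-S_t$, and $|q_t-S_t|\le c_{|g_t|}|\Delta_t|/\mu$. Taylor's theorem gives

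$$V(\theta_{t+1})-V(\theta_t)\le-\eta\min\{\delta,1-\delta\}\,|\Delta_t|+m\mu'\eta^2/2.$$

Summing over $t$ yields $\limsup_T\frac1T\sum_{t\le T}|q_t-S_t|=O(\eta)$, uniformly over realized streams. ∎

### C.2. Proof for Lemma C.2

**The group system.** Call the three-state push the *root*, and let the two paths have $n_1$ and $n_2$ arrows. Create one group for the root's leader, and one for each earlier position on each path. For each arrow, fix a push that witnesses it, and create fresh groups for its remaining followers. Each push is now a pattern, and each group is a follower in some push.

If group $i$ has state $(u_i,d_i)$, set $\theta^*(i)=u_i$ and $z(i)=u_i+hd_i$ for a small $h>0$. Every pattern we present has score $F(\theta^*[g])$, which lies in $[0,1]$.

For small $h$, differentiability shows that $F(z[g])-F(\theta^*[g])$ is nonzero, with the sign of the leader's deviation, for each of our pushes. For a singleton $\{i\}$ it has the sign of $d_i$. By continuity, there are $\gamma,\epsilon>0$ such that $q_t-S_t$ keeps these signs, with $|q_t-S_t|\ge\gamma$, while these groups are within $\epsilon$ of $z$.

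Call the direction of $d_i$ *outward* for group $i$. In this neighborhood, a push moves its leader inward and its followers outward. A singleton moves its group inward.

**Reaching $z$.** If $d_i<0$, present $\{i\}$ until $\theta(i)\ge z(i)$. If $d_i>0$, first present $\{i\}$ until $\theta(i)\ge u_i$. Then take a push $g$ in which $i$ follows, and replace its other members by fresh helper groups with the same targets. Present this pattern until $\theta(i)\ge z(i)$.

Before each of these rounds, the helpers have risen from $0$ by less than $hd_i$. For small $h$, they are below the coordinates of $z$ that they replace. By monotonicity, $q_t\le F(z[g])<S_t$, so each round moves up. Thus every non-helper group comes within $\eta$ of $z$.

**Staying at $z$.** Choose $\beta\in(0,1)$ with $\beta^{n_1}+\beta^{n_2}>1$. Give the root the rate $\nu=1$, and the $l$-th push on each path the rate $\nu=\beta^l$. For each group, subtract the rate at which it leads from the total rate at which it follows. The result is

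- $\beta^{n_1}+\beta^{n_2}-1$ for the root's leader;
- $\beta^{l-1}-\beta^l$ for the $l$-th group on a path;
- some $\beta^l$ for a remaining follower.

All of these are positive.

A *sweep* presents each push $\lceil N\nu/\delta\rceil$ times if it moves down, and $\lceil N\nu/(1-\delta)\rceil$ times if it moves up. Each push then displaces its members by $\eta(N\nu+O(1))$. For a large $N$ independent of $\eta$, every non-helper group has a net outward displacement. After the sweep, present $\{i\}$ for as long as $\theta(i)$ is outward of $z(i)$, for each such $i$.

These groups are now within $\eta$ of $z$ again. They stayed within $O(\eta)\le\epsilon$ of $z$ throughout, for small $\eta$. Repeating this cycle forever proves the lemma. ∎

### C.3. Proof for Theorem 4.1

The mean is tight by Lemma C.1.

**Statistics other than the mean, minimum and maximum.** By Rademacher's theorem, almost every list has distinct entries and is a point of differentiability. The gradient there is a probability vector. It is unchanged by increasing affine maps of the list. A Lipschitz function is determined by its almost-everywhere gradient and its value at zero.

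Since $M$ is not the mean, some such list $x$ has $\partial_iM(x)>\partial_jM(x)$. Assume $x_i<x_j$. The other case is symmetric, with the maximum in place of the minimum below. By (6) and equivariance, there is $\kappa_1>1$ with

$$(u,d)\to(u',-\kappa_1d)\qquad\text{whenever }u<u'.$$

Since $M$ is not the minimum, some such list has a positive partial derivative at an entry other than its smallest. So there is $\kappa_0>0$ with

$$(u,d)\to(u',-\kappa d)\qquad\text{whenever }u>u'\text{ and }0<\kappa\le\kappa_0.$$

Any state $(u,d)$ can now reach any state $(u',d')$. Take $n$ arrows of the first kind to a target above both $u$ and $u'$, followed by one of the second kind. Here $n$ is chosen with the parity that gives the sign of $d'$, and so large that $\kappa_1^n\kappa_0|d|\ge|d'|$.

Choose a three-state push and paths back to its leader. An increasing affine map sends the finitely many targets into $(0,1/\bar c)$ and preserves all pushes. Lemma C.2 applies.

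**The maximum.** Let $\theta^*=(2u,u)$ with $u>0$ small. Present $\{2\}$ if $\theta(2)\le u/2$. Otherwise present $\{1,2\}$ if $\theta(1)\ge2u$, and $\{1\}$ if not. Singletons move up, the pair moves down, and both parameters stay bounded. Hence $\{2\}$ has limiting frequency $b/(a+2b)=\delta/(1+\delta)$. Each of its rounds has error at least $c_1u/2$.

**The minimum.** Let $\theta^*=(u,2u)$. Present $\{2\}$ if $\theta(2)\ge3u$. Otherwise present $\{1,2\}$ if $\theta(1)<u$, and $\{1\}$ if not. Now singletons move down and the pair moves up. The pattern $\{2\}$ has limiting frequency $(1-\delta)/(2-\delta)$, and each of its rounds has error at least $c_1u$. ∎

### C.4. Proof for Theorem 4.2

It remains to prove necessity. For $x\in(0,1)^k$ and $i\ne j$, call $\partial_iF_k(x)/\partial_jF_k(x)$ a *gain* from $x_i$ to $x_j$. Its reciprocal is a gain from $x_j$ to $x_i$. The map $F_2$ supplies a gain between any two targets, equal or not.

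Suppose some closed walk has a product of gains different from $1$. Reversing it if necessary, the product exceeds $1$. By circling it repeatedly, we obtain walks of arbitrarily large total gain between any two targets. A step from a target to itself adjusts the parity of the length. By (6), every state with target in $(0,1)$ then reaches every other such state. Lemma C.2 contradicts tightness.

So every closed walk has product $1$. Let $\omega(u)$ be the gain from $u$ to $1/2$ supplied by $F_2$. This function is positive and continuous. The walk through $x_i,\ x_j,\ 1/2$ and back to $x_i$ shows that

$$\frac{\partial_iF_k(x)}{\partial_jF_k(x)}=\frac{\omega(x_i)}{\omega(x_j)}\qquad\text{for all }k\le K,\ x\in(0,1)^k,\ i\ne j.$$

Let $\phi$ be an antiderivative of $\omega$. In the coordinates $y_i=\phi(x_i)$, all partial derivatives of $F_k$ are equal. Hence $F_k$ is constant on each slice $\{\sum_iy_i=\text{const}\}$ of $\phi((0,1))^k$, since these slices are convex. Each slice meets the diagonal, where $F_k(u,\dots,u)=u$. This gives (3). ∎
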